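# VARIANCE BOUNDS FROM A SINGLE ISOTROPIC GRID: APPLICATIONS TO CAVALIERI VOLUME ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variance of a systematic volume estimator is usually predicted from a model for the object. This paper shows that an upper bound requires no model when a three-dimensional cubic grid is placed in isotropic uniform random position. An explicit nonnegative quadratic function of one sample is conservative: its expectation is at least the true variance, for every spacing and every square-integrable integrand with compact support. For bounded sets of finite perimeter, it exceeds the Kendall–Hlawka–Matheron term, on average over small spacings, by a factor of about 7.04. This factor is optimal among conservative nonnegative stationary quadratic estimators. The role of the dimension $d$ is also determined. For spacing $t$ and integrands in the unit ball with Fourier decay of order $s>d/2$, the smallest worst-case expectation of a conservative nonnegative quadratic estimator has exact order $1$ if $d=1$, $t^{2s}\log(1/t)/\log\log(1/t)$ if $d=2$, and $t^{2s}$ if $d\ge3$. Only the last is the order of the variance itself.

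Keywords: Cavalieri volume estimation, conservative variance estimation, isotropic systematic sampling, stereological methods, sums of squares.

## INTRODUCTION

We consider the integral of a real, compactly supported function $f$ and its multivariate Cavalieri estimator,

$$V(f)=\int_{\mathbb R^d}f(x)\,dx,\qquad \hat V_t(f)=t^d\sum_{k\in\mathbb Z^d}f(x_k),\qquad x_k=t\,\Theta(k+U). \tag{1}$$

Here $t>0$ is the spacing, $U$ is uniform on $[0,1)^d$, and $\Theta$ is an independent uniform orthogonal matrix. The grid is thus isotropic uniform random (IUR). For $d=1$ and a section-area function $f$, this is the classical Cavalieri design. For $d=2,3$ and an indicator function, it is point counting. Our question is whether the sample that produces $\hat V_t(f)$ can also bound its variance.

The decay of the variance is well understood. For sets of finite perimeter, its trend is given by the Kendall–Hlawka–Matheron formula (Kendall, 1948; Matheron, 1965; Janáček and Jirák, 2019). Soto (2025) proves the bound $Ct^{2s}$ when $\hat f$ decays with order $s>d/2$. His result concerns kernel rules on randomly shifted equidistant and perturbed grids, and in the equidistant case these rules have the equal weights of Eq. (1). However, the practitioner knows neither $C$ nor $s$.

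Estimating the variance is harder, because a systematic sample contains no independent replicates. The usual predictors derive from Matheron's transitive theory (Gundersen and Jensen, 1987; Kiêu *et al.*, 1999; García-Fiñana and Cruz-Orive, 2004). They assume a form for the covariogram near the origin and target the trend of the variance, leaving out its oscillating part, the Zitterbewegung. Another classical device is to split the sample into systematic subsamples, but the resulting estimator is biased in general (Koop, 1971). In finite populations, one can construct estimators whose bias is guaranteed to be upward (Aronow and Samii, 2013; Harshaw *et al.*, 2026). We adopt this requirement and call such estimators conservative. The useless estimator $\hat V_t(f)^2$ is conservative, so the problem is to be conservative while retaining the order of the variance.

We solve this problem for nonnegative quadratic estimators. In three dimensions, let $\mathcal A=\{(1,\pm1,\pm1)\}$ be the four diagonals of the cube. For $a\in\mathcal A$, let $T_{a,j}$ be the sum of the values $f(x_k)$ with $a\cdot k\equiv j \pmod 3$, and put

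$$\hat W_t(f)=\frac{t^6}{2}\sum_{a\in\mathcal A}\Big[(T_{a,0}-T_{a,1})^2+(T_{a,1}-T_{a,2})^2+(T_{a,2}-T_{a,0})^2\Big]. \tag{2}$$

Theorem 4.2 shows that, for every $t$ and every square-integrable $f$ with compact support,

$$\operatorname{var}\hat V_t(f)\le \mathbb E\,\hat W_t(f)\le \tfrac12\operatorname{var}\hat V_{3t}(f).$$

The left side is the full variance, including the Zitterbewegung. Theorem 4.5 shows that, for sets of finite perimeter, no conservative nonnegative stationary quadratic estimator has a smaller trend. Theorem 5.4 treats all dimensions on the Fourier-decay classes of Soto (2025). A conservative nonnegative quadratic estimator can retain the rate $t^{2s}$ if and only if $d\ge3$. In the plane the exact loss is $\log(1/t)/\log\log(1/t)$, and on the line no decay is possible. To our knowledge, no model-free variance bound of the correct order was previously available for a single IUR grid.

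The mechanism is arithmetic. The variance is carried by the frequencies of the dual lattice, which the sample cannot distinguish from zero. By isotropy, each may be replaced by another frequency of the same length, and for $d\ge3$ rational reflections supply enough replacements that the sample does resolve. The counting inequality needed for Eq. (2) is classical. Its proof below follows the idea of neighbouring lattices (Kneser, 1957), and rational rotations were used for equidistribution by Lubotzky *et al.* (1986). Sums of squares also separate the plane from higher dimensions in the work of Kolountzakis and Wolff (1999) on the Steinhaus problem. Our contribution is the use of this structure for variance estimation, together with the matching lower bounds.

## PRELIMINARIES AND BASIC NOTATION

Let $L^2_c(\mathbb R^d)$ be the space of real square-integrable functions with compact support. We write $e(u)=e^{2\pi iu}$, $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We also use:

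- the variance $v_t(f)=\operatorname{var}\hat V_t(f)$;
- the mean $G_f(\rho)$ of $|\hat f|^2$ over the sphere of radius $\rho$;
- the number $r(n)$ of $m\in\mathbb Z^d$ with $|m|^2=n$;
- the exponent $\nu_p(n)$ of the prime $p$ in $n$, and the $p$-adic integers $\mathbb Z_p$.

For complex $f$, we have $G_f=G_{\operatorname{Re}f}+G_{\operatorname{Im}f}$. The positive constants $c,C$ depend only on $d$ and on the smoothness $s$ introduced below. The symbol $\asymp$ means equality up to such constants.

The discrete Fourier transform of the sample is

$$F_t(\xi)=t^d\sum_{k\in\mathbb Z^d}f(x_k)\,e(-k\cdot\xi),\qquad \xi\in\mathbb T^d .$$

The following identity is standard (cf. Kendall, 1948).

**Lemma 2.1.** *Let $f\in L^2_c(\mathbb R^d)$. Then $\hat V_t(f)$ is unbiased, and*

$$\mathbb E|F_t(\xi)|^2=\sum_{m\in\mathbb Z^d}G_f\Big(\frac{|\xi+m|}{t}\Big),\qquad v_t(f)=\sum_{n\ge1}r(n)\,G_f\Big(\frac{\sqrt n}{t}\Big). \tag{3}$$

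*Proof.* Given $\Theta$, the quantity $e(-U\cdot\xi)F_t(\xi)$ is a periodic square-integrable function of $U$. Its $m$-th Fourier coefficient is $\hat f(\Theta(\xi+m)/t)$. Apply Parseval's identity and average over $\Theta$. For $\xi=0$, the constant coefficient is $V(f)$, which gives the other assertions. □

Our main results concern the cubic grid, but the constructions extend to two further models.

**Example 1 (Rational Grid).** For an invertible matrix $L$, take $x_k=t\Theta L(k+U)$ and replace $t^d$ by $t^d|\det L|$. Lemma 2.1 then holds with $|x|^2$ replaced by $Q(x)=|L^{-\top}x|^2$, the variance being a sum over the values of $Q$. The grid is *rational* if, after rescaling, $Q$ has an integer matrix. This includes body-centred and face-centred cubic grids, and rectangular grids with rational aspect ratios.

**Example 2 (Perturbed Grid).** Suppose that we record real values $Y_k$ in place of $f(x_k)$. Given the grid, assume that they are independent with means $h(x_k)$, where $h\in L^2_c(\mathbb R^d)$ is fixed, and that $\mathbb E\sum_k\operatorname{var}(Y_k\mid\Theta,U)<\infty$. This covers bounded i.i.d. isotropic displacements of the points, independent unbiased measurement errors, and independent dropouts corrected by the retention probability.

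The lower bounds require a count of the points of a shifted lattice with prescribed squared lengths.

**Lemma 2.2.** *Let $d\in\{2,3\}$, let $D\ge1$ and $j$ be integers, and let $\delta(\xi)$ be the density in $\mathbb Z^d$ of the set*

$$\{m\in\mathbb Z^d:\ |\xi+m|^2\in j+D\mathbb Z\}.$$

*(i) If $\xi\notin\mathbb Q^d$, then $\delta(\xi)=0$.*

*(ii) If $\xi=y/q$ in lowest terms, the set is periodic modulo $qD$. It is empty unless $q$ is odd and divides $|y|^2$.*

*(iii) For odd $q$, we have $\delta(\xi)=\prod_p\delta_p(\xi)$, where $\delta_p(\xi)$ is the Haar measure of $\{m\in\mathbb Z_p^d:|\xi+m|^2\in j+D\mathbb Z_p\}$. Moreover, $\delta_p(\xi)=\delta_p(0)$ if $p\nmid q$, and $\delta_p(\xi)\le p^{-\nu_p(qD)}$ if $p\mid q$.*

*Proof.* Changing the coordinate $m_i$ from $u'$ to $u$ changes $|\xi+m|^2$ by

$$(u-u')(2\xi_i+u+u'). \tag{4}$$

If $\xi_i$ is irrational, each line in direction $i$ therefore contains at most one point of the set. This proves (i).

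Eq. (4) also gives the periodicity in (ii). If the set contains $m$, then $q^2$ divides $|y+qm|^2$, so $q$ divides $|y|^2$. A sum of at most three squares is divisible by $4$ only if all are even, which excludes even $q$.

The product in (iii) follows from the Chinese remainder theorem. If $p\nmid q$, translation by $\xi$ preserves $\mathbb Z_p^d$. If $p\mid q$, choose $i$ with $p\nmid y_i$. The second factor in Eq. (4) has valuation $-\nu_p(q)$. Hence, given the other coordinates, $m_i$ is confined to one class modulo $p^{\nu_p(qD)}$. □

## SMOOTHNESS ASSUMPTIONS AND QUADRATIC ESTIMATORS

Let $B$ be the closed unit ball. For $s>d/2$, we use a normalized version of the Fourier-decay class of Soto (2025):

$$\mathcal E_s=\big\{f\in L^2_c(\mathbb R^d):\ \operatorname{supp}f\subseteq B,\ \ |\hat f(\xi)|\le(1+|\xi|)^{-s}\text{ for all }\xi\big\}.$$

By Eq. (3), $v_t(f)\le Ct^{2s}$ on $\mathcal E_s$.

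A *nonnegative quadratic estimator* has the form

$$W(f)=\sum_{k,l}w_{kl}\,f(x_k)f(x_l),$$

where the real symmetric positive semidefinite matrix $(w_{kl})$ may depend measurably on $t$, $\Theta$ and $U$. It is *conservative* if $\mathbb EW(f)\ge v_t(f)$ for all $f\in L^2_c(\mathbb R^d)$ supported in $B$. Define

$$M_{d,s}(t)=\inf_W\ \sup_{f\in\mathcal E_s}\mathbb EW(f), \tag{5}$$

where $W$ ranges over the conservative nonnegative quadratic estimators at spacing $t$. Smoothness is used here only to measure the size of an estimator. Validity is required without it.

Fix a smooth radial function $\chi\ge0$ supported in $B$, with integral one. Our test functions are $f_\zeta(x)=\chi(x)e(\zeta\cdot x)$, and we abbreviate $G_{f_\zeta}$ to $G_\zeta$. A quadratic functional is applied to a complex function by adding its values at the real and imaginary parts. Eq. (3) for $v_t$ and the conservative inequality then remain valid.

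**Lemma 3.1.** *(i) For $|\zeta|\ge1$ and $\rho\ge0$,*

$$G_\zeta(|\zeta|)\ge c|\zeta|^{1-d},\qquad G_\zeta(\rho)\le C|\zeta|^{1-d}\big(1+\big|\rho-|\zeta|\big|\big)^{-4}.$$

*(ii) Let $g\ge0$ be the Fourier transform of a finite complex measure supported in $2B$. For $\rho,\kappa>0$, the mean of $g$ over the sphere of radius $\rho$ is at most*

$$C_\kappa\,\rho^{1-d}\int_{\mathbb R^d}g(\eta)\big(1+\big|\rho-|\eta|\big|\big)^{-\kappa}d\eta .$$

*Proof.* A ball of radius $R$ meets any sphere in area at most $CR^{d-1}$. Hence the mean of $(1+|\xi-\eta|)^{-\kappa-d}$ over $|\xi|=\rho$ is at most $C\rho^{1-d}(1+|\rho-|\eta||)^{-\kappa}$.

Since $\chi$ is radial, $G_\zeta(\rho)$ is also the mean of $|\hat\chi(\xi-\eta)|^2$ over $|\xi|=|\zeta|$, for any fixed $\eta$ of length $\rho$. The rapid decay of $\hat\chi$ gives the upper bound in (i), and $\hat\chi(0)=1$ gives the lower bound. For (ii), write $g=g*\hat\phi$, where $\phi$ is smooth, compactly supported and equal to one on $2B$, and apply the same estimate. □

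**Lemma 3.2.** *Let $w=v_t$, or let $w=\mathbb EW$ for a nonnegative quadratic estimator $W$. Then*

$$\int_{\mathbb R^d}\frac{w(f_\zeta)}{(1+|\zeta|)^{2s}}\,d\zeta\le C\sup_{f\in\mathcal E_s}w(f).$$

*In particular, $\sup_{\mathcal E_s}v_t\asymp t^{2s}$ for $t\le1$.*

*Proof.* Take $\eta\in[0,1)^d$, a finite set $J\subset\mathbb Z^d$ and signs $\varepsilon_j$. Put

$$h=\sum_{j\in J}\varepsilon_j(1+|j+\eta|)^{-s}f_{j+\eta}.$$

Then

$$(1+|\xi|)^s|\hat h(\xi)|\le\sum_j(1+|\xi-j-\eta|)^s\,|\hat\chi(\xi-j-\eta)|\le C,$$

so $w(h)\le C\sup_{\mathcal E_s}w$. Averaging over the signs removes the cross terms. The inequality follows on letting $J$ increase to $\mathbb Z^d$ and integrating over $\eta$.

Finally, $v_t(f_\zeta)\ge G_\zeta(1/t)$, and $\int(1+|\zeta|)^{-2s}|\hat\chi(\xi-\zeta)|^2d\zeta\ge ct^{2s}$ whenever $|\xi|=1/t$. This proves the last assertion. □

## CONSERVATIVE ESTIMATORS IN THREE AND MORE DIMENSIONS

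The next inequality is a consequence of the classical Hecke relation for sums of three squares (see, e.g., Hirschhorn and Sellers, 1999). We include a direct proof, because the argument extends to other grids.

**Lemma 4.1.** *Let $d=3$ and $n\ge1$. There are at least $2r(n)$ vectors $y\in\mathbb Z^3\setminus3\mathbb Z^3$ with $|y|^2=9n$.*

*Proof.* For $j\ge-1$, let $S_j$ be the set of vectors $x=3^jy$ with $y\in\mathbb Z^3\setminus3\mathbb Z^3$ and $|x|^2=n$. For $j\ge0$, call $a\in\mathcal A$ admissible for $x\in S_j$ if $3\nmid a\cdot y$. The reflection of $x$ in $a^\perp$ is

$$x-\tfrac23(a\cdot x)a=3^{j-1}\big(3y-2(a\cdot y)a\big).$$

For admissible $a$, the bracket is congruent to $\pm a$ modulo $3$. Thus the image lies in $S_{j-1}$ and determines $a$, and hence also $x$.

There are four, two or three admissible $a$ according as $y$ has one, two or three nonzero coordinates modulo $3$. Therefore $|S_{j-1}|\ge2|S_j|$. If some $S_i$ with $i>j$ is nonempty, then $3$ divides $|y|^2$. All coordinates of $y$ are then nonzero modulo $3$, and $|S_{j-1}|\ge3|S_j|$. Downward induction gives

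$$|S_{j-1}|\ge2\sum_{i\ge j}|S_i|,\qquad j\ge0 .$$

The case $j=0$ is the assertion. □

**Theorem 4.2.** *For every $t>0$ and $f\in L^2_c(\mathbb R^3)$, the estimator in Eq. (2) satisfies*

$$v_t(f)\le\mathbb E\hat W_t(f)\le\tfrac12\big(v_{3t}(f)-v_t(f)\big). \tag{6}$$

*Proof.* Expanding the squared moduli shows that $\hat W_t(f)=\sum_{a\in\mathcal A}|F_t(a/3)|^2$. The eight classes $\pm a$ modulo $3$ make up the set of $y\in\mathbb Z^3\setminus3\mathbb Z^3$ for which $3$ divides $|y|^2$. By Eq. (3),

$$\mathbb E\hat W_t(f)=\frac12\sum_{y\notin3\mathbb Z^3,\ |y|^2\in3\mathbb Z}G_f\Big(\frac{|y|}{3t}\Big).$$

All terms are nonnegative. Keeping those with $|y|^2\in9\mathbb Z$ and using Lemma 4.1 gives the lower bound. Extending the sum to all $y\notin3\mathbb Z^3$ gives the upper bound. □

**Corollary 4.3.** *In Example 2 with $d=3$, compute $\hat V_t$ and $\hat W_t$ from the recorded values. Then $\operatorname{var}\hat V_t\le\mathbb E\hat W_t$.*

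*Proof.* Put $\sigma^2=t^6\,\mathbb E\sum_k\operatorname{var}(Y_k\mid\Theta,U)$. Conditional independence gives $\operatorname{var}\hat V_t=v_t(h)+\sigma^2$ and $\mathbb E\hat W_t=\mathbb E\hat W_t(h)+4\sigma^2$. □

**Proposition 4.4.** *For every rational grid in dimension $d\ge3$, there are a finite set $\Xi\subset\mathbb T^d\setminus\{0\}$ and an integer $q\ge2$ such that*

$$v_t(f)\le\mathbb E\sum_{\xi\in\Xi}|F_t(\xi)|^2\le v_{qt}(f)$$

*for all $t>0$ and $f\in L^2_c(\mathbb R^d)$.*

*Proof.* Write $Q(x)=\langle x,x\rangle$ with an integer matrix, and fix an odd prime $p$ not dividing its determinant. For each line through the origin of $\mathbb F_p^d$ on which $Q$ vanishes, choose an integer representative $a$ with $\nu_p(Q(a))=1$. This is possible: if $p^2\mid Q(a)$, replace $a$ by $a+pz$ with $p\nmid\langle a,z\rangle$. Let $\Xi$ consist of the nonzero classes of the integer multiples of the vectors $a/Q(a)$, and let $q$ be a common denominator. The upper bound follows from Eq. (3).

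We claim that each nonzero $y\in\mathbb F_p^d$ has $\langle a,y\rangle\ne0$ for at least $p-1$ of the chosen $a$. Their number is the number of $z\in\mathbb F_p^d$ with $\langle y,z\rangle=1$ and $Q(z)=0$.

- If $Q(y)=0$, then $Q(z+\lambda y)=Q(z)+2\lambda$ on this hyperplane. There are thus $p^{d-2}$ solutions.
- If $Q(y)\ne0$, write $z=y/Q(y)+u$ with $u\perp y$. The equation becomes $Q(u)=-1/Q(y)$. The space $y^\perp$ contains a nondegenerate plane, on which every nonzero value is taken $p\pm1$ times.

This proves the claim. Now let $x=p^jy$ be one of the $r(n)$ integer solutions of $Q(x)=n\ge1$, where $y\in\mathbb Z^d\setminus p\mathbb Z^d$. For each $a$ with $p\nmid\langle a,y\rangle$, form the reflection

$$x-\frac{2\langle a,x\rangle}{Q(a)}\,a=p^{j-1}\Big(py-\frac{2p\langle a,y\rangle}{Q(a)}\,a\Big).$$

The bracket is $p$-integral and reduces to a nonzero multiple of $a$. Hence the image determines $a$ and $x$. We obtain at least $(p-1)r(n)$ distinct solutions of $Q=n$, of which at most $r(n)$ are integral. At least $r(n)$ therefore lie in $\Xi+\mathbb Z^d$, and Eq. (3) gives the lower bound. □

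We return to the cubic grid in $\mathbb R^3$. A nonnegative quadratic estimator is *stationary* if $w_{kl}=t^6\gamma_{k-l}$ for a fixed positive definite sequence $\gamma$. By Herglotz's theorem, these are the estimators

$$W^\mu_t(f)=\int_{\mathbb T^3}|F_t(\xi)|^2\,\mu(d\xi),$$

where $\mu$ is a finite positive measure. Put

$$Z(\xi)=\sum_{m\in\mathbb Z^3}|\xi+m|^{-4},\qquad Z_*=Z\big(\tfrac13,\tfrac13,\tfrac13\big),\qquad Z_0=\sum_{m\ne0}|m|^{-4},$$

with $Z(0)=\infty$. In the section on numerical results we verify that

$$Z_*<31,\qquad Z(\xi)>18\quad\text{for all }\xi. \tag{7}$$

We also use a known formula. If $f$ is the indicator of a bounded set in $\mathbb R^3$ with finite perimeter $S$, then

$$\Phi(R):=\frac1R\int_0^R\rho^4G_f(\rho)\,d\rho\longrightarrow\frac{S}{8\pi^3}\qquad(R\to\infty). \tag{8}$$

See Beretti and Gennaioli (2024, Corollary 1.4), restated in Iosevich *et al.* (2026, Corollary 4.4), and cf. Janáček and Jirák (2019).

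**Theorem 4.5.** *Let $d=3$, and suppose that $W_t^\mu$ is conservative for every $t>0$. If $f$ is the indicator of a bounded set with finite positive perimeter, then*

$$\lim_{R\to\infty}\frac{\int_0^R\rho^4\,\mathbb EW^\mu_{1/\rho}(f)\,d\rho}{\int_0^R\rho^4\,v_{1/\rho}(f)\,d\rho}=\frac1{Z_0}\int Z\,d\mu\ \ge\ \frac{4Z_*}{Z_0}\approx7.04. \tag{9}$$

*Equality holds if and only if $\mu$ has mass $4$ and is carried by the eight points $\pm a/3$, $a\in\mathcal A$. In particular, $\hat W_t$ attains the bound.*

*Proof.* For $\lambda>0$, we have $R^{-1}\int_0^R\rho^4G_f(\lambda\rho)\,d\rho=\lambda^{-4}\Phi(\lambda R)$, and $\Phi$ is bounded. The limit follows from Eqs. (3) and (8), by dominated convergence if $\int Z\,d\mu<\infty$ and by Fatou's lemma otherwise.

For the inequality, fix $n\ge1$ and test conservativeness on $f_\zeta$ with $|\zeta|=\sqrt n/t$. This gives

$$r(n)\le\int\sum_m\frac{G_\zeta(|\xi+m|/t)}{G_\zeta(|\zeta|)}\,\mu(d\xi).$$

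The ratio is one if $|\xi+m|^2=n$. By Lemma 3.1(i), for $t\le1$ it is always at most $C(1+||\xi+m|-\sqrt n|/t)^{-4}$. Letting $t\to0$, dominated convergence yields

$$r(n)\le\int\#\{m:|\xi+m|^2=n\}\,\mu(d\xi).$$

Sum over $n\le R^2$ with $n\equiv2\pmod3$, divide by the volume of the ball of radius $R$, and let $R\to\infty$. With $\delta$ as in Lemma 2.2 for $j=2$ and $D=3$, bounded convergence gives

$$\int\theta\,d\mu\ge1,\qquad\text{where }\theta(\xi)=\frac{\delta(\xi)}{\delta(0)},\quad\delta(0)=\frac49. \tag{10}$$

We claim that $Z\ge4Z_*\theta$, with strict inequality outside the eight points. This is clear if $\theta(\xi)=0$ or $\xi=0$. Otherwise $\xi=y/q$ in lowest terms, where $q\ge3$ is odd and divides $|y|^2$. Lemma 2.2 gives $\theta\le1/q$ if $3\nmid q$, and $\theta\le3/(4q)$ if $3\mid q$.

- If $q=3$, then $\xi=\pm a/3$, so $Z=Z_*$ and $\theta\le1/4$.
- If $q=5$, then $y$ is congruent to a permutation of $(0,\pm1,\pm2)$. One term of $Z$ equals $25$, so $Z/\theta\ge125>4Z_*$.
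- If $q\ge7$, then $Z/\theta>126>4Z_*$ by Eq. (7).

This proves the claim. Together with Eq. (10), it gives $\int Z\,d\mu\ge4Z_*$ and the characterization of equality. □

## THE PLANE, THE LINE AND OPTIMAL RATES

Let $d=2$ and $s>1$, and identify $\mathbb Z^2$ with $\mathbb Z[i]$. Throughout this section $t$ is sufficiently small, and

$$\ell(t)=\frac{\log(1/t)}{\log\log(1/t)}.$$

Besides unique factorization in $\mathbb Z[i]$, we use three classical facts (see Iwaniec and Kowalski, 2004).

- *Mertens' estimates.* We have $\sum_{p\le X}(\log p)/p=\log X+O(1)$. The sum over $p\equiv1\pmod4$ is $\frac12\log X+O(1)$.
- *The Gauss sum bound.* The sum of a nontrivial additive character of $\mathbb F_p$ over a coset of a multiplicative subgroup has modulus at most $\sqrt p$.
- *Sierpiński's estimate.* The disc of radius $R\ge1$ about the origin contains $\pi R^2+O(R^{2/3})$ points of $\mathbb Z^2$.

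Rational rotations associated with a prime $p$ provide few replacement frequencies when $n$ is divisible by a high power of $p$. The next construction compensates for this by combining many primes.

**Proposition 5.1.** *We have $M_{2,s}(t)\le Ct^{2s}\ell(t)$.*

*Proof.* Let $b(\xi)=(1-\cos2\pi\xi_1)^s$. Since $b(\xi)\le C\operatorname{dist}(\xi,\mathbb Z^2)^{2s}$, Eq. (3) gives

$$b(\xi)\,\mathbb E|F_t(\xi)|^2\le Ct^{2s},\qquad f\in\mathcal E_s. \tag{11}$$

For each prime $p\equiv1\pmod4$, choose a Gaussian prime $\varpi_p$ of norm $p$. Let $\Xi_p$ consist of the $p-1$ nonzero classes of $\varpi_p^{-1}\mathbb Z[i]/\mathbb Z[i]$, and put

$$W_p=\sum_{\xi\in\Xi_p}b(\xi)|F_t(\xi)|^2 .$$

Write $n=p^\nu n'$ with $p\nmid n'$. There are $r(n)/(\nu+1)$ Gaussian integers $k$ of norm $n'$. The points $z_k=\overline{\varpi}_p^{\,\nu+1}k/\varpi_p$ are distinct, have norm $n$, and belong to $\Xi_p+\mathbb Z[i]$. Therefore

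$$\mathbb EW_p\ge\sum_{n\ge1}\beta_p(n)\,G_f(\sqrt n/t),\qquad\beta_p(n)=\sum_{|k|^2=n'}b(z_k).$$

The map $u\mapsto e(\operatorname{Re}(u/\varpi_p))$ is a nontrivial additive character of $\mathbb Z[i]/(\varpi_p)\cong\mathbb F_p$. In particular, $b>0$ on $\Xi_p$. Thus, for $p=5$ and $p=13$,

$$\beta_p(n)\ge\frac{c\,r(n)}{\nu_p(n)+1}. \tag{12}$$

We need the same bound, with a uniform constant, for most larger primes. Put $\omega_5=\varpi_5/\overline\varpi_5$ and $\omega_{13}=\varpi_{13}/\overline\varpi_{13}$. For $p>13$, let $H_p$ be the multiplicative group that they generate modulo $\varpi_p$. Call $p$ *good* if $|H_p|\ge2\sqrt p$, and *bad* otherwise.

If $p\le Y$ is bad, the pigeonhole principle gives $\omega_5^{j}\omega_{13}^{l}\equiv1\pmod{\varpi_p}$ with $0<\max(|j|,|l|)\le T:=\lceil2Y^{1/4}\rceil$. This argument is familiar from Gupta and Murty (1984). For each pair $(j,l)$, clearing denominators produces a nonzero Gaussian integer of norm at most $4\cdot65^T$, which $\varpi_p$ must divide. Hence the sum of $\log p$ over bad $p\le Y$ is $O(T^3)=O(Y^{3/4})$. By partial summation and Mertens' estimate,

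$$\sum_{p\le X,\ p\text{ good}}\frac{\log p}{p}\ge c\log X\qquad\text{for large }X. \tag{13}$$

Suppose that $p$ is good and $\nu_5(n),\nu_{13}(n)\ge p$. The Gaussian integers of norm $n'$ split into blocks

$$\{k_0\,\omega_5^{j}\omega_{13}^{l}:\ 0\le j\le\nu_5(n),\ 0\le l\le\nu_{13}(n)\}.$$

Shorten each range to the largest possible length divisible by $p-1$. At least a quarter of the block remains, and it is uniformly distributed over a coset of $H_p$. By the Gauss sum bound, the mean of $\cos(2\pi\operatorname{Re}z_k)$ on this part is at most $1/2$. By Jensen's inequality, the mean of $b(z_k)$ is at least $2^{-s}$. So Eq. (12) holds in this case with $c=2^{-s-2}$.

Now set $X=7\ell(t)$, so that $t^{-6}\le X^X$, and define

$$W=X(W_5+W_{13})+\frac{X}{\log X}\sum_{p\le X,\ p\text{ good}}\frac{\log p}{p^2}\,W_p+\int_{\mathbb T^2}\big(b(\xi)+t^{2s}\big)|F_t(\xi)|^2d\xi. \tag{14}$$

By Eq. (3), $\mathbb E\int|F_t|^2d\xi=t^2\|f\|_2^2$. Together with Eq. (11) and Mertens' estimate, this gives $\mathbb EW(f)\le CXt^{2s}$ on $\mathcal E_s$. It remains to prove that $v_t(f)\le C\,\mathbb EW(f)$ for every $f$ supported in $B$. We split the variance series at $n=t^{-6}$.

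Let $n\le t^{-6}$. If $\nu_5(n)<X$ or $\nu_{13}(n)<X$, the first term of Eq. (14) gives $G_f(\sqrt n/t)$ a coefficient of at least $c\,r(n)$. Otherwise Eq. (12) holds for all good $p\le X$. Moreover,

$$\sum_{p\le X}(\nu_p(n)+1)\log p\le\log n+X\log X\le2X\log X .$$

The Cauchy–Schwarz inequality and Eq. (13) then give

$$\sum_{p\le X,\ p\text{ good}}\frac{\log p}{p^2(\nu_p(n)+1)}\ge c\,\frac{\log X}{X}.$$

In this case the second term of Eq. (14) supplies a coefficient of at least $c\,r(n)$.

For the remaining frequencies, apply Lemma 3.1(ii) to $g=|\hat f|^2$:

$$\sum_{|m|>t^{-3}}G_f\Big(\frac{|m|}t\Big)\le C\int|\hat f(\eta)|^2\sum_{|m|>t^{-3}}\frac{t}{|m|}\Big(1+\Big|\frac{|m|}{t}-|\eta|\Big|\Big)^{-s-1}d\eta .$$

Group the points by $j=\lfloor|m|/t\rfloor\ge t^{-4}-1$. By Sierpiński's estimate, each group has at most $C(jt^2+(jt)^{2/3})\le Cjt^2$ points. The inner sum is therefore at most

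$$Ct^2\sum_{j\ge t^{-4}-1}\big(1+\big|j-|\eta|\big|\big)^{-s-1}\le Ct^2\big(1_{\{|\eta|\ge1/t\}}+t^{2s}\big).$$

On the other hand, the last term of Eq. (14) has expectation

$$t^2\int|\hat f(\eta)|^2\big(\bar b(t|\eta|)+t^{2s}\big)\,d\eta,$$

where $\bar b(\rho)$ is the mean of $b$ over the circle of radius $\rho$. Jensen's inequality gives $\bar b(\rho)\ge(1-J_0(2\pi\rho))^s\ge c$ for $\rho\ge1$, with $J_0$ the Bessel function. This term thus controls the remaining frequencies, and a constant multiple of $W$ is conservative. □

For the converse, we construct circles that contain many points of $\mathbb Z^2$ but pass close to few points of its translates. Put

$$X=c_0\ell(t),\qquad D=\prod_{p\equiv1\ (\mathrm{mod}\ 4)}p^{\lfloor X/(p-1)\rfloor},\qquad R=D^4 .$$

We have $X\le D\le e^{CX\log X}$, by the factor $p=5$ and Mertens' estimate. Fix $c_0>0$ so small that $R\le t^{-1/40}$. Let $\mathcal N$ be the set of positive multiples of $D$ not exceeding $R^2$, and let $N=\sum_{n\in\mathcal N}r(n)$.

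**Lemma 5.2.** *For $\xi\in[-\frac12,\frac12)^2$,*

$$K(\xi):=\sum_{m\in\mathbb Z^2}\sum_{n\in\mathcal N}\Big(1+\frac{\big||\xi+m|-\sqrt n\big|}{t}\Big)^{-4}\le CN\Big(\frac1X+1_{\{|\xi|<t^{1/4}\}}\Big).$$

*Proof.* Apply Lemma 2.2 with this $D$ and $j=0$. For $p\equiv1\pmod4$, the form $x_1^2+x_2^2$ is equivalent over $\mathbb Z_p$ to $x_1x_2$. With $\nu=\nu_p(D)$, summing over the valuation of $x_1$ gives

$$\delta_p(0)=p^{-\nu}\big(1+\nu(1-1/p)\big).$$

In particular, $\delta(0)\ge1/D$. By periodicity,

$$N\asymp\delta(0)R^2,\qquad N/X\ge cR^2/D^2=cR^{3/2}. \tag{15}$$

Let $\xi'=y/q$ be in lowest terms, with $q>1$ and $\delta(\xi')>0$. Since $q$ is odd and divides $|y|^2$, all its prime factors are $1$ modulo $4$. For each of them,

$$\frac{\delta_p(\xi')}{\delta_p(0)}\le\frac1{p+\nu(p-1)}<\frac1X .$$

Consequently,

$$\delta(\xi')\le\delta(0)/X\qquad\text{for all }\xi'\in\mathbb Q^2\setminus\mathbb Z^2. \tag{16}$$

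Let $\mathcal M$ be the set of $m$ such that $||\xi+m|-\sqrt n|\le t^{1/2}$ for some $n\in\mathcal N$. This $n$ is unique, because the radii are at least $1/(2R)$ apart. All other pairs $(m,n)$ contribute $O(R^4t^2)$ to $K(\xi)$. Thus $K(\xi)\le|\mathcal M|+C$.

The set $\mathcal M$ lies in the disc of radius $2R$. If it is collinear, then $|\mathcal M|\le5R$, and Eq. (15) finishes the proof. Otherwise, take three non-collinear points $m_0,m_1,m_2\in\mathcal M$. The numbers $2\xi\cdot(m_1-m_0)$ and $2\xi\cdot(m_2-m_0)$ are within $CRt^{1/2}$ of integers. Solving the corresponding exact equations by Cramer's rule gives $\xi'=y/q$, in lowest terms, with

$$q\le CR^2,\qquad|\xi-\xi'|\le CR^2t^{1/2}.$$

For $m\in\mathcal M$ and its associated $n$, it follows that

$$\big||\xi'+m|^2-n\big|\le CR^3t^{1/2}<q^{-2}.$$

The left side is an integer multiple of $q^{-2}$, so $|\xi'+m|^2=n$. There are three cases.

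- If $q=1$, then $|\mathcal M|\le N$ and $|\xi|\le CR^2t^{1/2}<t^{1/4}$.
- If $1<q\le R^{1/2}$, the period $qD$ is at most $R$. Hence $|\mathcal M|\le C\delta(\xi')R^2\le CN/X$, by Eqs. (15) and (16).
- If $q>R^{1/2}$, note that $q$ is odd by Lemma 2.2. Integrality of $|\xi'+m|^2$ then fixes $y\cdot m$ modulo $q$, so $\mathcal M$ lies in a coset of a lattice of index $q$. A triangulation of its convex hull with vertex set $\mathcal M$ has at least $|\mathcal M|-2$ triangles, each of area at least $q/2$. Thus $|\mathcal M|\le2+8\pi R^2/q\le CN/X$, by Eq. (15). □

**Proposition 5.3.** *We have $M_{2,s}(t)\ge ct^{2s}\ell(t)$.*

*Proof.* Let $W$ be a conservative nonnegative quadratic estimator, and set

$$P(\zeta)=W(f_\zeta)=\sum_{k,l}w_{kl}\,\chi(x_k)\chi(x_l)\,e\big(\zeta\cdot(x_k-x_l)\big).$$

For each position of the grid, $P$ is nonnegative and periodic with respect to $t^{-1}\Theta\mathbb Z^2$. It is also the Fourier transform of a finite measure supported in $2B$.

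If $|\zeta|=\sqrt n/t$, conservativeness and Lemma 3.1(i) give $\mathbb EP(\zeta)\ge c\,r(n)/|\zeta|$. Average over this circle, apply Lemma 3.1(ii) to $P$, and sum over $n\in\mathcal N$. Using periodicity, we obtain

$$N\le C\,\mathbb E\int_{\mathbb R^2}P(\eta)\sum_{n\in\mathcal N}\Big(1+\Big||\eta|-\frac{\sqrt n}t\Big|\Big)^{-4}d\eta=C\,\mathbb E\int_\Omega P(\eta)\,K(t\Theta^{-1}\eta)\,d\eta,$$

where $\Omega=t^{-1}\Theta[-\frac12,\frac12)^2$. On $\Omega$ we have $|\eta|\le1/t$, so Lemma 5.2 implies

$$K(t\Theta^{-1}\eta)\le CN\,\frac{t^{-2s}X^{-1}+t^{-3s/2}}{(1+|\eta|)^{2s}}\le\frac{CN}{t^{2s}X}\,(1+|\eta|)^{-2s}.$$

Lemma 3.2 now yields $t^{2s}X\le C\sup_{\mathcal E_s}\mathbb EW$. □

We can now state the result for all dimensions.

**Theorem 5.4.** *Let $d\ge1$ and $s>d/2$, and consider the IUR cubic grid. As $t\to0$, we have $\sup_{f\in\mathcal E_s}v_t(f)\asymp t^{2s}$, whereas the optimal size in Eq. (5) of a conservative nonnegative quadratic estimator satisfies*

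$$M_{d,s}(t)\asymp\begin{cases}1,&d=1,\\[4pt] t^{2s}\,\dfrac{\log(1/t)}{\log\log(1/t)},&d=2,\\[8pt] t^{2s},&d\ge3.\end{cases}$$

*For $d\ge3$, one estimator attains this rate for all $s>d/2$ simultaneously.*

*Proof.* The first assertion is part of Lemma 3.2, and it implies $M_{d,s}(t)\ge ct^{2s}$. For $d\ge3$, the estimator of Proposition 4.4 does not depend on $s$ and has expectation at most $v_{qt}(f)\le Ct^{2s}$ on $\mathcal E_s$. For $d=2$, combine Propositions 5.1 and 5.3.

For $d=1$, the factor $e(x_k/t)$ is the same at all sample points. Hence every conservative nonnegative quadratic estimator satisfies

$$\mathbb EW(\chi)=\mathbb EW(f_{1/t})\ge v_t(f_{1/t})\ge|\hat\chi(0)|^2=1 .$$

A fixed positive multiple of $\chi$ belongs to $\mathcal E_s$, which proves the lower bound. The estimator $\hat V_t(f)^2$ gives the upper bound. □

## NUMERICAL RESULTS

This section evaluates the constants in Theorem 4.5 and verifies Eq. (7). Start from $|x|^{-4}=\pi^2\int_0^\infty u\,e^{-\pi u|x|^2}du$, split the integral at $u=1$, and apply Poisson summation for $u<1$. This gives the Ewald representation

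$$Z(\xi)=2\pi^2+\sum_m\varphi(\xi+m)+E(\xi),\qquad\varphi(x)=\frac{(1+\pi|x|^2)\,e^{-\pi|x|^2}}{|x|^4},$$

where

$$E(\xi)=\pi^2\sum_{k\ne0}\cos(2\pi k\cdot\xi)\int_1^\infty u^{-3/2}e^{-\pi|k|^2u}\,du .$$

We have $|E(\xi)|\le\pi\sum_{k\ne0}|k|^{-2}e^{-\pi|k|^2}<0.86$. Since $\varphi>0$, it follows that $Z>2\pi^2-0.86>18$.

At $\xi=(\frac13,\frac13,\frac13)$, the leading contributions to $\sum_m\varphi(\xi+m)$ are as follows.

| Squared length of $3(\xi+m)$ | 3 | 6 | 9 | 12 | 18 | 21 |
|---|---|---|---|---|---|---|
| Number of points | 1 | 3 | 3 | 1 | 3 | 6 |
| Contribution | 6.4656 | 2.5721 | 0.5369 | 0.0443 | 0.0102 | 0.0060 |

The remaining terms total less than $0.002$. Thus $Z_*<19.74+9.64+0.86<31$, which completes the verification of Eq. (7).

At this point $E(\xi)\approx-0.284$, so $Z_*\approx29.09$. The same method gives $Z_0\approx16.53$. For a solid with surface area $S$, the trend of the variance is therefore the familiar $0.0666\,St^4$, and that of $\mathbb E\hat W_t$ is $0.469\,St^4$. Their ratio is about $7.04$, or $2.65$ on the scale of the coefficient of error.

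## CONCLUSIONS

One IUR cubic grid in space suffices to bound its own variance in expectation, without a covariogram model or a smoothness index. The estimator uses twelve subtotals of the data already collected. It has the correct worst-case order on every class $\mathcal E_s$, and its constant for sets of finite perimeter is optimal among conservative nonnegative stationary quadratic estimators. Within the class of all nonnegative quadratic estimators, three is the smallest dimension in which this guarantee costs nothing in rate.

The results use the isotropic orientation of the grid, and an inequality in expectation does not by itself give a confidence interval. The lower bounds do not cover indefinite or non-quadratic estimators. It remains open whether such estimators can remove the planar loss, and whether Proposition 4.4 holds for any three-dimensional grid that is not rational.
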